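# Exact Step-Size Conditions for Natural Policy Gradient in Average-Reward Unichain MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discounted and ergodic Markov Decision Processes (MDPs), the theory of Natural Policy Gradient (NPG) with an exact critic puts no upper limit on the step sizes. We show that average-reward unichain MDPs impose one, and we determine it exactly. With nondecreasing steps $\eta_k$, NPG converges to the optimal average reward in every finite-state unichain MDP with compact action sets if and only if $\sum_k\eta_k/\eta_{k+n}=\infty$ for every $n$. The same condition decides whether finite MDPs admit a rate independent of their size. Geometric steps of any ratio $b>1$ give linear convergence with no distribution mismatch coefficient. The worst-case iteration count contains a factor $b^{\Theta(\tau)}$, where $\tau$ measures how fast time averages converge, and $b=1+\Theta(1/\tau)$ gives $\tilde O(\tau^2\log(1/\varepsilon))$ iterations. In the limit of infinite steps, policy iteration can converge to a suboptimal reward on three states.

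## 1 Introduction

Continuing tasks in reinforcement learning are usually modeled as average-reward MDPs. With large or continuous action spaces, a standard tool is an actor-critic method whose actor follows the natural policy gradient [12]. Its step size interpolates between a gradient flow and Howard's policy iteration, and its fastest known rates come from letting the step size grow.

Most average-reward analyses assume ergodicity. Ganesh and Aggarwal [8] replaced it by the classical unichain condition, which allows transient states and periodicity, and obtained $\tilde O(\sqrt T)$ regret up to approximation errors. They stress that this condition is weaker than having one state that is recurrent under all policies, as in [2]. Their actor takes small constant steps. Its analysis needs a smooth objective and a uniformly non-degenerate Fisher matrix, which excludes tabular softmax policies.

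This leaves a basic question open: *is the unichain condition by itself enough for policy improvement to work?* We answer it for every nondecreasing step-size schedule. A common recurrent state makes all such schedules converge. Without one, there is a sharp limit on how fast the steps may grow.

### 1.1 Related works

| Work | Chain structure | Step sizes | Rate in actor updates | Also depends on |
|---|---|---|---|---|
| [6] | uniformly mixing | small, constant | $k^{-1/2}$ | – |
| [8] | unichain | small, constant | $1/k$ | Fisher eigenvalue, smoothness |
| [13] | multichain, clipped policies | growing | linear | mismatch coefficient |
| [4] | ergodic | geometric or faster | linear | mismatch coefficient |
| **This work** | unichain | any geometric | linear | – |
| **This work** | unichain | any nondecreasing | exact convergence criterion | – |

*Table 1: Guarantees for NPG-type actors under the average-reward criterion, up to critic error. The last column omits mixing-type constants and the initial policy.*

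**Discounted Analyses:** NPG has a dimension-free $O(1/k)$ rate with constant steps [1] and a linear rate with growing steps [11, 18]. These results only ask that the steps be large enough. Our proofs use the view of NPG as a soft greedy step on averaged past value functions, developed in [15, 17].

**Average-Reward Analyses:** The closest work is that of Arda and Eryilmaz [4]. For ergodic MDPs they prove linear convergence under doubling steps, and superlinear convergence when $\eta_{k+1}/\eta_k\to\infty$. Their linear rate depends on the mismatch coefficient $\sup_k\|d^{\pi^*}/d^{\pi_k}\|_\infty$, which no mixing bound controls. Lee and Ryu [13] treat multichain models through clipped policies, and Li, Wu and Lan [14] treat aperiodic unichain models.

**Policy Iteration:** Howard's method can take exponential time [7, 19], but it is strongly polynomial when the return times to a fixed state are bounded [3]. Hordijk and Puterman [10] studied its convergence in unichain models with compact actions. Dekker [5] gave a multichain example whose rewards miss the optimum, and a unichain example with non-unique maximizers whose biases and policies do not converge. Golubin [9] gave a counterexample to one result of [10] and proved convergence under a common recurrent state. We know of no earlier unichain example whose rewards have a suboptimal limit.

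### 1.2 Main contributions

- **An Exact Convergence Criterion (Theorem 1):** We characterize the nondecreasing schedules that work in all unichain MDPs. Every schedule with $\log\eta_k=o(k\log k)$ works, and $\eta_k=(k!)^c$ fails for every $c>0$.

- **The Cost of Geometric Steps (Theorem 2):** Unmodified NPG converges linearly for every growth ratio $b>1$, up to the critic error. The bound needs no aperiodicity, mismatch coefficient, smoothness or Fisher condition. Its factor $b^{\Theta(\tau)}$ is necessary, so doubling the step can be exponentially slower than increasing it gently.

- **Failure of Policy Iteration (Theorem 3):** The greedy actor can miss the optimum forever on three states, although all its maximizers are unique.

- **Technical Challenges:** Discounted proofs telescope a pointwise increasing sequence of value functions. Average-reward value functions are defined only up to constants, and these constants can drift when the recurrent class moves. We bound the drift by combining an inequality for unichain MDPs (Lemma 1) with the memory that NPG keeps of earlier critics (Lemma 2).

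## 2 Problem Formulation and Preliminaries

The state space $\mathcal S$ is finite. Each state $s$ has a compact metric action set $\mathcal A_s$, possibly finite. The reward $r(s,a)\in[0,1]$ and the kernel $P(\cdot|s,a)$ are continuous in $a$. Policies are stationary and may randomize. We write
$$(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad \langle\pi,g\rangle(s)=\int g(s,a)\,\pi(da|s),$$
together with $P^\pi v=\langle\pi,Pv\rangle$ and $\mathrm{sp}(v)=\max v-\min v$. Inequalities between functions are pointwise.

**Assumption 1.** For every policy $\pi$, the chain $P^\pi$ has one recurrent class.

Each policy then has a unique stationary distribution $d^\pi$, an average reward $J(\pi)$, and a value function $V^\pi$, unique up to a constant, with $J(\pi)+V^\pi=\langle\pi,r\rangle+P^\pi V^\pi$ [16]. Its advantage is $A^\pi=r-J(\pi)+PV^\pi-V^\pi$. Substitution gives, for any two policies,
$$\langle\pi,A^\sigma\rangle=J(\pi)-J(\sigma)+(I-P^\pi)(V^\pi-V^\sigma).\tag{1}$$

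**Definition 1.** Let $\tau\ge1$ be any number such that
$$\mathrm{sp}(v)\le\tau\,\mathrm{sp}(v-P^\pi v)\quad\text{for all }\pi\text{ and all }v:\mathcal S\to\mathbb R.\tag{2}$$

In particular, $\mathrm{sp}(V^\pi)\le\tau$ and $|A^\pi|\le2\tau$.

**Remark 1.** A finite $\tau$ exists under Assumption 1. One may take $\tau=\max\{1,C_{\rm hit}+C_{\rm tar}\}$, with the constants of [8] computed over all policies. If all policies mix in time $t_{\rm mix}$, one may take $\tau=2t_{\rm mix}$. Appendix A proves these facts. A constant of the same kind appears in [20].

Appendix A also recalls why the optimality equation
$$J^*+V^*(s)=\max_a\{r(s,a)+(PV^*)(s,a)\}\tag{3}$$
has a solution with $J^*=\max_\pi J(\pi)$. Fix maximizers $a^*_s$. Let $P^*$ and $d^*$ be the kernel and stationary distribution of the policy that plays them.

## 3 Algorithm

We analyze the standard NPG actor.

> **Algorithm 1: Natural Policy Gradient**
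>
> **Input:** initial policy $\pi_0$ and step sizes $\eta_0,\eta_1,\dots$
>
> **For** $k=0,1,2,\dots$:
> 1. Obtain a bounded measurable estimate $\hat A_k$ of $A^{\pi_k}$ from the critic.
> 2. Set $\pi_{k+1}(da|s)\propto\exp(\eta_k\hat A_k(s,a))\,\pi_k(da|s)$.

For log-linear policies, including tabular softmax, the parameter update $\theta_{k+1}=\theta_k+\eta_k\omega_k$ is Algorithm 1 with $\hat A_k=\omega_k^\top\nabla_\theta\log\pi_{\theta_k}$. The critic has *error at most $\epsilon$* if $|\hat A_k-A^{\pi_k}|\le\epsilon$ for all $k$. It is *exact* if its error is zero.

## 4 Convergence Guarantees for Unichain MDPs

### 4.1 Assumptions

**Assumption 2.** The steps satisfy $0<\eta_0\le\eta_1\le\cdots$, and $\pi_0(\cdot|s)$ has full support for every $s$.

**Definition 2.** For $\epsilon\ge0$, let $\mathcal N_\epsilon(s)$ be the set of actions with
$$|r(s,a)-r(s,a_s^*)|+\tau\|P(\cdot|s,a)-P(\cdot|s,a_s^*)\|_{\rm TV}\le\epsilon,$$
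and put $L(\epsilon)=\max_s\log\big(1/\pi_0(\mathcal N_\epsilon(s)\,|\,s)\big)$.

**Comments on Definition 2:** By continuity and full support, $L(\epsilon)<\infty$ for $\epsilon>0$. For uniform $\pi_0$, we have $L(0)\le\log\max_s|\mathcal A_s|$ in finite MDPs, and $L(\epsilon)=O(p\log(\tau/\epsilon))$ in Lipschitz models with actions in $[0,1]^p$.

### 4.2 Main Results

Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Main Result).** *Fix a nondecreasing schedule and an exact critic. The following are equivalent.*

*(i) $\displaystyle\sum_{k\ge0}\eta_k/\eta_{k+n}=\infty$ for every $n\ge1$.*

*(ii) $J(\pi_k)\to J^*$ in every unichain MDP, from every full-support $\pi_0$.*

*(iii) For all $\tau\ge1$ and $L,\varepsilon>0$ there is a $K$ such that $J^*-J(\pi_K)\le\varepsilon$ for every finite MDP satisfying (2) and every $\pi_0$ with $L(0)\le L$.*

*If the series converges for some $n$, there is a unichain MDP with $3n+1$ states and a full-support $\pi_0$ for which $J^*-J(\pi_k)\ge1/5$ for all $k$.*

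By the AM–GM inequality, $\sum_{k<K}\eta_k/\eta_{k+n}\ge K(\eta_0/\eta_{K+n})^{n/K}$. So (i) holds whenever $\log\eta_k=o(k\log k)$. It fails for $\eta_k=(k!)^c$ once $n>1/c$. For example, $\eta_k=k!$ fails on seven states.

**Remark 2.** If some state is recurrent under every policy, as in an ergodic MDP, then $J(\pi_k)\to J^*$ for every nondecreasing schedule (Appendix C). Theorem 1 therefore separates the classical unichain condition from these stronger ones.

**Theorem 2 (Geometric steps).** *Let $\eta_k=\eta_0b^k$ with $b>1$. Put $\alpha=1-1/b$ and $n=\lceil\max\{64\tau,1/\alpha\}\rceil$.*

*(a) Suppose the critic has error at most $\epsilon$, and let $\Lambda=2\tau+(b-1)L(\epsilon)/\eta_0$. Then for all $k$,*
$$J^*-J(\pi_k)\le10n\Lambda\Big(1-\frac{\alpha}{16b^n}\Big)^{\lfloor k/n\rfloor}+170\,nb^n\epsilon.$$

*(b) Fix $\eta_0$ and $b$, and let $\tau$ be a large enough multiple of 8. There is a finite MDP satisfying (2), and a $\pi_0$ with $\log L(0)=O(\tau)$, for which exact NPG has $J^*-J(\pi_k)\ge1/5$ for all $k\le\alpha b^{\tau/8}/(8\tau)$.*

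The choice $b=1+1/(64\tau)$ gives $b^n\le3$. The last iterate is then $(\varepsilon+O(\tau\epsilon))$-optimal after $O(\tau^2\log(\tau\Lambda/\varepsilon))$ updates.

**Theorem 3 (Infinite steps).** *There is a three-state unichain MDP with compact action sets and $J^*=1$ on which Howard's policy iteration, from a suitable policy, has a unique greedy action at every state and iteration, and its average rewards increase to $2/3$.*

We now outline the proofs. Write $V_k,A_k,J_k,P_k$ for the quantities of $\pi_k$, and put
$$u_k=V_{k+1}-V_k,\qquad\delta_k=J_{k+1}-J_k,\qquad e_k=J^*-J_k,\qquad f_k=V_k-V^*.$$
We choose the additive constants recursively so that $\min u_k=0$. The sequence $V_k$ is then nondecreasing, with $0\le u_k\le2\tau$. Different $u_k$ may vanish at different states, so $V_k$ can tend to infinity everywhere while $J_k$ barely moves. This drift is what we must control.

**A property of unichain MDPs:** Define the *slack* of a function $v$ by
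$$\mathrm{sl}(v)=\max_s\big\{\min_a(Pv)(s,a)-v(s)\big\}\ge0.$$
It is positively homogeneous, and $P^\pi v\le v+c$ for some policy implies $\mathrm{sl}(v)\le c$. If $\mathrm{sl}(v)=0$, some policy never leaves the minimizers of $v$. Two such sets must intersect in a unichain MDP. The next lemma makes this quantitative.

**Lemma 1.** *For all $u,v:\mathcal S\to\mathbb R$,*
$$\min(u+v)\le\min u+\min v+8\tau\big(\mathrm{sl}(u)+\mathrm{sl}(v)\big).$$

**The memory of NPG:** Policy iteration improves on its latest critic. NPG also improves on weighted sums of its earlier critics.

**Lemma 2.** *If the critic has error at most $\epsilon$, then for $0\le j<k$,*
$$\sum_{i=j}^{k-1}\eta_i\big(\langle\pi_k,A_i\rangle+2\epsilon\big)\ge0,\tag{4}$$
$$\sum_{i=0}^{k-1}\eta_i\big(e_{i+1}+P^*f_i-f_{i+1}-3\epsilon\big)\le L(\epsilon).\tag{5}$$

Inequality (5) is the usual exponential-weights comparison, as in [1, 6]. Inequality (4) says that weighted sums of the increments $u_i$ have small slack. Lemma 1 then supplies one state at which all recent increments are small.

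**Lemma 3.** *With an exact critic, $J_k$ is nondecreasing, and for all $j\ge0$ and $n\ge1$,*
$$\min(V_{j+n}-V_j)\le8\tau n^2\,\frac{\eta_{j+n}}{\eta_j}\,(J_{j+n}-J_j).$$

Drift must therefore be paid for by gains in average reward, at a rate proportional to $\eta_j/\eta_{j+n}$. The total available gain is at most one, which leads to the series in Theorem 1.

**A moving recurrent class:** For the converse, we make the recurrent class travel around a cycle. At each iteration one state corrects its action, while its neighbor adopts a bad action with a tiny positive advantage. Write $t_k=\sum_{i<k}\eta_i$.

**Proposition 1.** *Fix integers $q\ge1$ and $k_0\ge24q$, and let $K>k_0$ be an integer or $\infty$. Put $m=3q+1$ and*
$$\beta_j=\frac{4(m\,t_{j-q}+j)}{\eta_{j-1}}+\frac1{j^2}.$$
*Suppose $\sum_{k_0<j\le K}\beta_j\le1/2$. Then there is an $m$-state unichain MDP satisfying (2) with $\tau=8q$, and a full-support $\pi_0$ with $L(0)\le m\,t_{k_0+1}$, for which exact NPG has $J^*-J(\pi_k)\ge1/5$ at every iteration $k\le K$. The MDP is finite if $K$ is.*

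## 5 Conclusion

We have determined which nondecreasing step sizes make NPG converge under the classical unichain condition. Within that range, geometric steps give linear convergence without a mismatch coefficient.

These results concern the actor. They assume an exact or uniformly accurate critic and do not give a regret bound. The lower bounds use a non-uniform initial policy and about as many actions as stalled iterations, so the non-convergent examples have infinitely many actions. It remains open whether the slowdown in Theorem 2(b) occurs with a fixed number of actions, and whether the factor $\tau^2$ can be reduced for unmodified NPG.

## A General Properties of Unichain MDPs

### A.1 The constant $\tau$ and the optimality equation

The matrices $P^\pi$ form a compact set, because each row ranges over the convex hull of a compact set. Under Assumption 1, $v-P^\pi v$ is constant only if $v$ is. So $\mathrm{sp}(v-P^\pi v)$ has a positive minimum over all $\pi$ and all $v$ with $\min v=0$ and $\max v=1$. Hence a finite $\tau$ exists.

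Let $g=v-P^\pi v$, so that $\min g\le0\le\max g$. For a recurrent state $s'$ with hitting time $T_{s'}$, optional stopping gives $v(s)-v(s')=\mathbb E_s\sum_{t<T_{s'}}g(s_t)$. In [8], $C_{\rm hit}$ bounds the mean time to enter the recurrent class, and $C_{\rm tar}$ bounds the mean time from there to a target $s'\sim d^\pi$. With $C$ their sum, averaging over $s'$ gives
$$C\min g\le v(s)-d^\pi v\le C\max g.$$
This proves (2) with constant $C$. In the mixing case, (2) follows by summing $\mathrm{sp}((P^\pi)^tg)\le2^{-\lfloor t/t_{\rm mix}\rfloor}\mathrm{sp}(g)$ over $t$.

For (3), let $U_\gamma$ be the optimal $\gamma$-discounted value and $\pi$ a policy attaining it. Then $U_\gamma-P^\pi U_\gamma=\langle\pi,r\rangle-(1-\gamma)P^\pi U_\gamma\in[-1,1]$, so $\mathrm{sp}(U_\gamma)\le2\tau$. Along a subsequence $\gamma\to1$, the functions $U_\gamma-\min U_\gamma$ and $(1-\gamma)U_\gamma$ converge to some $V^*$ and a constant $J^*$ solving (3). Integrating (3) against a policy and its stationary distribution gives $J(\pi)\le J^*$, with equality for the maximizing policy.

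### A.2 Proof of Lemma 1

Subtract constants so that $u(x)=\min u=0$ and $v(y)=\min v=0$ for some states $x,y$. Put
$$\mu=\min(u+v),\qquad\tilde u=\min\{u,\mu/2\},\qquad\tilde v=\min\{v,\mu/2\}.$$
At every state, at least one of $\tilde u,\tilde v$ equals the cap $\mu/2$.

Let $\sigma$ play an action minimizing $Pu$ where $\tilde u<\mu/2$, and one minimizing $Pv$ elsewhere. Write $M=P^\sigma$. Then
$$M\tilde u\le\tilde u+\mathrm{sl}(u),\qquad M\tilde v\le\tilde v+\mathrm{sl}(v).$$
Each inequality is trivial where its function equals the cap, and follows from the choice of action elsewhere. Since $\tilde u\ge\mu/2-\tilde v$, iterating gives
$$M^t\tilde u(y)-M^t\tilde u(x)\ge\mu/2-t\Sigma,\qquad\Sigma=\mathrm{sl}(u)+\mathrm{sl}(v).$$

Let $h$ solve $h-Mh=\tilde u-d^\sigma\tilde u$. By (2), $\mathrm{sp}(h)\le\tau\mu/2$. Sum the last display over $0\le t<n=\lceil4\tau\rceil$. The left side telescopes, so
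$$\frac{n\mu}2-\frac{n(n-1)}2\Sigma\le2\,\mathrm{sp}(h)\le\frac{n\mu}4.$$
Thus $\mu\le2(n-1)\Sigma\le8\tau\Sigma$. ∎

## B Proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

Let $z_i=\eta_i^{-1}\log\langle\pi_i,\exp(\eta_i\hat A_i)\rangle$. The update gives
$$\log\frac{d\pi_k}{d\pi_j}=\sum_{i=j}^{k-1}\eta_i(\hat A_i-z_i).\tag{6}$$
By Jensen's inequality, $z_i\ge\langle\pi_i,\hat A_i\rangle\ge-\epsilon$. The integral of (6) against $\pi_k$ is a KL divergence, hence nonnegative. This proves (4).

For a single step, the same nonnegativity, (1) and $u_i\ge0$ give
$$z_i\le\langle\pi_{i+1},A_i\rangle+\epsilon=\delta_i+u_i-P_{i+1}u_i+\epsilon\le\delta_i+u_i+\epsilon.$$
For $a\in\mathcal N_\epsilon(s)$ we have $\hat A_i(s,a)\ge A_i(s,a_s^*)-2\epsilon$, because $\mathrm{sp}(V_i)\le\tau$. By (3), $A_i(s,a_s^*)=e_i+(P^*f_i-f_i)(s)$. On $\mathcal N_\epsilon(s)$, therefore,
$$\hat A_i-z_i\ge e_{i+1}+(P^*f_i-f_{i+1})(s)-3\epsilon.$$
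Insert this in (6) with $j=0$. The set $\mathcal N_\epsilon(s)$ has $\pi_0$-mass at least $\exp(-L(\epsilon))$ and $\pi_k$-mass at most one, which gives (5). ∎

### B.2 Proof of Lemma 3

A single step of (4), with (1), gives $P_{k+1}u_k\le u_k+\delta_k$. Hence $0\le\mathrm{sl}(u_k)\le\delta_k$, and $J_k$ is nondecreasing. For $j\le k\le j+n$, put
$$W_k=\sum_{i=j}^{k-1}\eta_i(V_k-V_i),\qquad E_k=\sum_{i=j}^{k-1}\eta_i(J_k-J_i).$$
By (1) and (4), $\mathrm{sl}(W_k)\le E_k$. With $c=\sum_{i=j}^k\eta_i$, we have $W_{k+1}=W_k+cu_k$ and $E_{k+1}=E_k+c\delta_k$. Since $\min u_k=0$, Lemma 1 yields
$$\min W_{k+1}\le\min W_k+8\tau E_{k+1}.$$
Sum over $j\le k<j+n$. The claim follows from $W_j=0$, $E_{k+1}\le n\eta_{j+n}(J_{j+n}-J_j)$ and $W_{j+n}\ge\eta_j(V_{j+n}-V_j)$. ∎

## C Proof of Theorem 1

### C.1 (i) implies (ii) and (iii)

Fix $\epsilon>0$ and a finite $L\ge L(\epsilon)$, and suppose $e_K>4\epsilon$. We bound $K$ in terms of $\tau,L,\epsilon$ and the schedule. Since $e_k$ is nonincreasing, this proves both (ii) and (iii).

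Integrating (5) against $d^*$ shows that
$$D_k:=L-\sum_{i<k}\eta_i(e_{i+1}-d^*u_i-3\epsilon)\ge0.$$
For $k<K$ we have $D_{k+1}\le D_k+\eta_k(d^*u_k-\epsilon)$. Put $\Psi_k=D_k/\eta_k\ge0$. The steps are nondecreasing, so $\Psi_{k+1}\le\Psi_k+d^*u_k-\epsilon$. Using $\mathrm{sp}(V_{j+n}-V_j)\le2\tau$ and $u_k\le2\tau$, we obtain two bounds whenever $j+n\le K$:
$$\Psi_{j+n}\le\Psi_j+2\tau+\min(V_{j+n}-V_j)-n\epsilon,\tag{7}$$
$$\Psi_{j+n}\le\frac{\eta_j}{\eta_{j+n}}\Psi_j+2\tau n.\tag{8}$$

*Step 1: $\Psi$ is bounded.* Take $n=\lceil2\tau/\epsilon\rceil$.

- If $\eta_{j+n}\le2\eta_j$, then (7) and Lemma 3 give $\Psi_{j+n}\le\Psi_j+16\tau n^2(J_{j+n}-J_j)$.
- Otherwise, (8) gives $\Psi_{j+n}\le\max\{\Psi_j,4\tau n\}$.

Also, (8) gives $\Psi_j\le L/\eta_0+2\tau n$ for $j\le\min\{n,K\}$. By induction, for all $j\le K$,
$$\Psi_j\le L/\eta_0+4\tau n+16\tau n^2J_j\le B:=L/\eta_0+20\tau n^2.$$

*Step 2: every long window gains reward.* Take $N=\lceil(B+2\tau+1)/\epsilon\rceil$. Since $\Psi_{j+N}\ge0$, (7) with window $N$ forces $\min(V_{j+N}-V_j)\ge1$ for all $j\le K-N$. By Lemma 3,
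$$\sum_{j\le K-N}\frac{\eta_j}{\eta_{j+N}}\le8\tau N^2\sum_{j\le K-N}(J_{j+N}-J_j)\le8\tau N^3.$$
Under (i), this bounds $K$.

### C.2 If (i) fails, so do (ii) and (iii)

Suppose $\sum_k\eta_k/\eta_{k+q}<\infty$. Then $\eta_{k+q}\ge2\eta_k$ for all large $k$. So $\eta_k$ grows at least exponentially, and $t_{k+1}=O(\eta_k)$. In particular, $t_{j-q}/\eta_{j-1}=O(\eta_{j-1-q}/\eta_{j-1})$, and $\sum_j\beta_j<\infty$.

Choose $k_0\ge24q$ with $\sum_{j>k_0}\beta_j\le1/2$. Proposition 1 with $K=\infty$ refutes (ii) and proves the last claim of the theorem. With finite $K$ it refutes (iii), because its bounds on $\tau$ and $L(0)$ do not depend on $K$. ∎

### C.3 Proof of Remark 2

Let $z$ be recurrent under every policy. By compactness, its mean hitting time is at most some $H$, for all policies and starting states. Start $P_{k+1}$ at a zero of $u_k$ and stop at $z$. Since $P_{k+1}u_k\le u_k+\delta_k$, we get $u_k(z)\le H\delta_k$. Thus $\min(V_K-V_0)\le H$. If $e_K>4\epsilon$, then (7) gives $K\epsilon\le L/\eta_0+2\tau+H$. ∎

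## D Proof of Theorem 2

### D.1 Averaged iterates

For $i<0$ set $\pi_i=\pi_0$ and $V_i=V_0$. For $k\ge0$, let $F_k$, $\bar e_k$ and $\bar A_k$ be the averages of $f_i$, $e_i$ and $A_i$ over all integers $i<k$, with weights $(b-1)b^{i-k}$. For $i\ge0$ this weight equals $(b-1)\eta_i/\eta_k$. The negative indices have total weight $b^{-k}$.

Put $w_k=f_k-F_k$ and $\gamma_k=\bar e_k-e_k$. Then $w_0=0$ and
$$F_{k+1}=F_k+\alpha w_k,\quad w_{k+1}=w_k/b+u_k,\quad\bar e_{k+1}=\bar e_k-\alpha\gamma_k,\quad\gamma_{k+1}=\gamma_k/b+\delta_k.$$
In particular, $0\le w_k\le bw_{k+1}$, and $F_k$ is nondecreasing.

Let $\xi_k=3\epsilon+\Lambda b^{-k}$. By (4) and $|A_0|\le2\tau$, we have $\langle\pi_k,\bar A_k\rangle\ge-\xi_k$. By (1), this inner product equals $\gamma_k+w_k-P_kw_k$. By (3), it is at most $\bar e_k+P_kF_k-F_k$. Together with a single step of (4), this gives
$$\mathrm{sl}(w_k)\le\gamma_k+\xi_k,\qquad\mathrm{sl}(-F_k)\le\bar e_k+\xi_k,\qquad\mathrm{sl}(u_k)\le\delta_k+2\epsilon.\tag{9}$$

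Multiply (5) by $(b-1)/\eta_k$ and include the negative indices, for which $e_{i+1}+P^*f_i-f_{i+1}=A_0(s,a_s^*)\le2\tau$. The result is
$$P^*F_k+\bar e_{k+1}\le F_{k+1}+\xi_k.\tag{10}$$

By (9), $\gamma_k\ge-\xi_k$, so $c_k:=\gamma_k+2\xi_k\ge0$. Apply Lemma 1 to $w_k/b$ and $u_k$. Since $\xi_k/b+2\epsilon\le2\xi_{k+1}$, it gives $\min w_{k+1}\le b^{-1}\min w_k+8\tau c_{k+1}$. With $y_k=\sum_{i=0}^kb^{i-k}c_i$, we conclude that
$$\min w_k\le8\tau y_k,\qquad\mathrm{sl}(w_k)\le y_k.\tag{11}$$

### D.2 One window

Fix $j\ge0$ and write
$$F=F_j,\quad\bar e=\bar e_j,\quad S=\mathrm{sp}(F_j),\quad E=n\bar e_j,\quad Y=\alpha y_{j-1},$$
where $y_{-1}=0$. Primes denote the same quantities at time $j+n$. Put
$$G=\max F'-\max F,\qquad\chi=n\alpha\xi_j,\qquad\Gamma=nb^n/\alpha.$$
The choice of $n$ ensures $8\tau\le n/8$, $b^n\ge2$ and $\chi\ge\xi_j$. Since $\gamma_k\ge-\xi_k$, the sequence $\bar e_k$ rises by at most $\chi$ between any two times in the window. The definition of $y_k$ gives
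$$Y'\le Y/2+\bar e-\bar e'+2\chi.\tag{12}$$

*The maximum of $F_k$ rises little.* Let $w=w_{j+n-1}$. From $w_k\le bw_{k+1}$ we get $F'-F\le b^nw$, so $\min(-F'+b^nw)\ge-\max F$. Apply Lemma 1 to $-F'$ and $b^nw$, using (9) and (11):
$$G\le8\tau(\bar e'+\xi_j)+16\tau b^nY'/\alpha\le\frac{E+2n\chi}8+\frac{\Gamma Y'}4.\tag{13}$$

*The reward gap is bounded by the rise.* Integrate (10) against $d^*$ and sum over the window. Since $F'-F\le G+S$,
$$E'\le G+S+2n\chi.\tag{14}$$

*The minimum of $F_k$ catches up.* Let $\hat F=\frac1n\sum_{k=j}^{j+n-1}F_k$, so that $F\le\hat F\le F'$. Averaging (10) and using $\bar e_{k+1}\ge0$ gives $\mathrm{sl}(\hat F)\le(G+S)/n+\chi$. Lemma 1 for $\hat F$ and $-F$ yields
$$0\le\min F'-\max F+8\tau\big((G+S)/n+\bar e+2\chi\big).$$
Since $S'=G+\max F-\min F'$, it follows that
$$S'\le G+\frac{G+S+E+2n\chi}8.\tag{15}$$

Put $R=E+2S$. Combining (13)–(15),
$$R'\le\tfrac{13}4G+\tfrac54S+\tfrac14E+\tfrac52n\chi\le\tfrac34R+\Gamma Y'+4n\chi.$$
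Define $U=R+2\Gamma Y+3\Gamma\bar e$. By (12) and $n\le\Gamma$,
$$U'\le\tfrac34R+\tfrac32\Gamma Y+3\Gamma\bar e+10\Gamma\chi=U-\tfrac14(R+2\Gamma Y)+10\Gamma\chi.$$
Also $3\Gamma\bar e\le3(b^n/\alpha)R$, so $U\le4(b^n/\alpha)(R+2\Gamma Y)$. Therefore
$$U'\le(1-\rho)U+10\Gamma\chi,\qquad\rho=\frac{\alpha}{16b^n}\le\frac1{32}.$$

### D.3 Proof of (a)

Let $X_l$ be the value of $U/(3\Gamma)$ at time $ln$. Then $\bar e_{ln}\le X_l$. At time zero, $R\le n+4\tau\le\Gamma$, so $X_0\le4/3$. The window bound gives
$$X_{l+1}\le(1-\rho)X_l+\tfrac{10}3n\alpha\big(3\epsilon+\Lambda2^{-l}\big).$$
Unrolling, with $\sum_{i<l}(1-\rho)^{l-1-i}2^{-i}\le\frac{32}{15}(1-\rho)^l$, yields
$$X_l\le8n\Lambda(1-\rho)^l+160nb^n\epsilon.$$
For $l=\lfloor k/n\rfloor$ we have $e_k\le\bar e_k+\xi_k\le X_l+2n(3\epsilon+\Lambda2^{-l})$, which gives the stated bound. ∎

### D.4 Proof of (b)

Take $q=\tau/8$ and $k_0=24q$ in Proposition 1. For geometric steps, $4m\,t_{j-q}/\eta_{j-1}\le4mb^{-q}/\alpha$. For large $q$, the remaining parts of $\beta_j$ sum to at most $1/4$ over $j>k_0$. So the proposition applies with
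$$K=k_0+\lfloor\alpha b^q/(16m)\rfloor\ge\alpha b^{\tau/8}/(8\tau).$$
Finally, $\log L(0)\le\log(m\,t_{k_0+1})=O(\tau)$. ∎

## E Proof of Proposition 1

### E.1 The MDP

The states are the residues modulo $m=3q+1$. Every state $s$ has an action $\mathsf{go}$, which earns reward $1$ and moves to $s-1$.

Put $x_{k_0}=0$ and $x_j=x_{j-1}+\beta_j\le1/2$. For each integer $k_0\le j\le K$, the state $s=j\bmod m$ also has an action $a_j$ with reward $x_j$. With probability $1/q$, this action redraws the state from the uniform distribution $\mu_s$ on $\{s,s+1,\dots,s+2q\}$. Otherwise it stays at $s$. Its mean displacement is $+1$.

If $K=\infty$, add at each state the limiting action, with reward $\lim x_j$ and the same transitions. Identifying actions with their rewards makes the action sets compact and the model continuous. Equation (3) holds with $J^*=1$, $V^*=0$ and $a_s^*=\mathsf{go}$.

To verify (2), fix $\pi$ and $v$, and let $g=v-P^\pi v$. Start at a maximizer of $v$, and stop after the first redraw or on reaching a minimizer of $v$. This takes at most $m-1$ uses of $\mathsf{go}$ and, in expectation, at most $q$ other actions. Optional stopping, and the symmetric argument from a minimizer, give
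$$\max v\le\max_s\mu_sv+4q\max g,\qquad\min v\ge\min_s\mu_sv+4q\min g.$$
Any two $\mu_s$ are within total variation distance $q/(2q+1)<1/2$. Hence $\mathrm{sp}(v)\le8q\,\mathrm{sp}(g)$. In particular, harmonic functions are constant, so the MDP is unichain.

### E.2 The policies to be tracked

Write $\bar k=\max\{k,k_0\}$. Let $\sigma_k$ play $a_{\bar k}$ at state $\bar k\bmod m$ and $\mathsf{go}$ elsewhere. Put $\kappa=(1-x_{\bar k})/2\in[1/4,1/2]$. Direct substitution shows that
$$J(\sigma_k)=1-\kappa\le3/4,\qquad V^{\sigma_k}(\bar k+i)=i\kappa\quad(0\le i<m).$$

Let $\Delta^\pi(j)=A^\pi(s,a_j)-A^\pi(s,\mathsf{go})$, where $s=j\bmod m$. With $i=(j-\bar k)\bmod m$,
$$\Delta^{\sigma_k}(j)=x_j-x_{\bar k}-\omega,\qquad
\begin{cases}\omega=m\kappa&\text{if }i=0,\\ \omega=0&\text{if }1\le i\le q,\\ 0\le\omega\le m\kappa&\text{otherwise.}\end{cases}\tag{16}$$
Here $\omega$ accounts for transitions that wrap around the cycle. None do when $1\le i\le q$.

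### E.3 The initial policy

Let $\ell_k(j)=\log\big(\pi_k(a_j|s)/\pi_k(\mathsf{go}|s)\big)$. The update reads $\ell_{k+1}(j)=\ell_k(j)+\eta_k\Delta^{\pi_k}(j)$. For $j>k_0$, put
$$\lambda_j=\frac{\eta_{j-1}\beta_j}4=m\,t_{j-q}+j+\frac{\eta_{j-1}}{4j^2}.$$
Since $\beta_j\le1/2$, we have $j\le\lambda_j\le\eta_{j-1}/8$. Define $\pi_0$ by
$$\ell_0(k_0)=\frac m2t_{k_0}+\frac m4\eta_{k_0},\qquad\ell_0(j)=2\lambda_j-\sum_{i=j-q}^{j-1}\eta_i(x_j-x_{\bar i})\quad(j>k_0).$$

The terms of the sum are nonnegative, and the last equals $4\lambda_j$. So $\ell_0(j)\le-j$ for $j>k_0$, and the weights are summable. The limiting actions receive no mass but lie in the support. Moreover, $L(0)\le\ell_0(k_0)+\log3\le m\,t_{k_0+1}$.

### E.4 NPG follows these policies

We prove by induction on $k\le K$ that
$$\ell_k(\bar k)\ge\bar k,\qquad\ell_k(j)\le-\max\{j,\bar k\}\quad(j\ne\bar k).\tag{17}$$

First we record what (17) implies. At every state, $\pi_k$ differs from $\sigma_k$ with probability at most $p=\bar k\exp(-\bar k)$. Hence $|\langle\pi_k,A^{\sigma_k}\rangle|\le2\tau p$, with $\tau=8q$. By (1) and (2), the average rewards differ by at most $2\tau p$, and $\mathrm{sp}(V^{\pi_k}-V^{\sigma_k})\le4\tau^2p$. Since $\bar k\ge24q$, we have $4\tau^2p\le\bar k^3\exp(-\bar k)\le\bar k^{-4}$. Therefore
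$$|\Delta^{\pi_k}(j)-\Delta^{\sigma_k}(j)|\le\bar k^{-4},\qquad|\Delta^{\pi_k}(j)|\le m,\qquad J(\pi_k)\le4/5.\tag{18}$$

Now assume (18) at all times before $k$. We follow each action through three stages.

*Up to its turn.* Let $j>k_0$ and $k\le j$. The steps $i<j-q$ change $\ell(j)$ by at most $m\,t_{j-q}$ in total. For $j-q\le i<j$, (16) gives $\Delta^{\sigma_i}(j)=x_j-x_{\bar i}$. The errors in these steps total at most $q\eta_{j-1}(j/2)^{-4}\le\eta_{j-1}/(4j^2)$. Hence
$$\Big|\ell_k(j)-2\lambda_j+\sum_{i=\max\{k,j-q\}}^{j-1}\eta_i(x_j-x_{\bar i})\Big|\le\lambda_j.$$
For $k<j$ the sum is at least $4\lambda_j$, so $\ell_k(j)\le-\lambda_j\le-j$. For $k=j$ it is empty, so $j\le\ell_j(j)\le3\lambda_j$.

For $j=k_0$, we have $\Delta^{\sigma_i}(k_0)=-m/2$ at all steps $i\le k_0$. The errors in these steps total at most $t_{k_0+1}k_0^{-4}\le\eta_{k_0}/2$. Since $m\ge4$ and $\eta_{k_0}\ge8(k_0+1)$, we get $\ell_k(k_0)\ge\eta_{k_0}/2\ge k_0$ for $k\le k_0$.

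*Just after its turn.* Let $k=j+1$. For $j=k_0$, the preceding computation gives $\ell_k(k_0)\le-\eta_{k_0}/2\le-k$. For $j>k_0$, (16) and (18) give $\Delta^{\pi_j}(j)\le-3/4$. So
$$\ell_{j+1}(j)\le3\lambda_j-\tfrac34\eta_j\le-\tfrac38\eta_j\le-(j+1).$$

*Later.* For $j<i<k$, (16) and (18) give $\Delta^{\pi_i}(j)\le-\beta_i+i^{-4}\le-\beta_i/2$. Each such step lowers $\ell(j)$ by at least $\eta_i\beta_i/2\ge2\lambda_i\ge1$. Thus $\ell_k(j)\le-k$.

These cases establish (17) at time $k$. By (18), $J^*-J(\pi_k)\ge1/5$ for all $k\le K$. ∎

## F Proof of Theorem 3

The states are the residues modulo 3, each with action set $\{\mathsf{go}\}\cup[0,1/2]$.

- The action $\mathsf{go}$ earns $1$ and moves from $s$ to $s-1$.
- The action $x\in[0,1/2]$ earns $\frac12-\frac x3-x^2\in[0,\frac12]$. It moves to $s+1$ with probability $\frac12+x$ and otherwise stays.

No state can be absorbing, so every closed set contains at least two of the three states. The MDP is therefore unichain, and $J^*=1$.

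Consider the policy that plays $x>0$ at $s$ and $\mathsf{go}$ elsewhere. Put $e=2x^2/(3+2x)$ and $\kappa=\frac13+e$. Substitution gives $J=\frac23-e$ and $V(s+i)=i\kappa$ for $i=0,1,2$. The values of $r+PV$ are as follows.

| State | Action $\mathsf{go}$ | Action $y\in[0,1/2]$ |
|---|---|---|
| $s$ | $1+2\kappa$ | at most $\frac12+\kappa$ |
| $s+1$ | $1$ | $1+\frac32e+ey-y^2$ |
| $s+2$ | $1+\kappa$ | at most $\frac12+\kappa$ |

The unique greedy policy plays $y=e/2$ at $s+1$ and $\mathsf{go}$ elsewhere. It has the same form as before, shifted by one state. Starting from $x_0=1/2$, policy iteration thus produces $x_{k+1}=x_k^2/(3+2x_k)$. This sequence is positive and decreases to zero, so the average rewards increase strictly to $2/3$. ∎
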